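# A Fractional Model Trust Region Method of R-Order Above Two along Newton Directions for $C^{2,\nu}$ Equations with a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fractional model of Zeng and Ni has its zero on the Newton line, so near a solution its level vector controls only the step length. We show that this one scalar suffices to exceed order two, in every dimension and with no genericity assumption. Our trust region method uses at most one function value and one Jacobian per iteration, taken at the same point. For $C^2$ systems with a bounded level set, the gradients of the merit function tend to zero. Suppose also that some accumulation point is a solution at which a local error bound holds and the second derivative is Hölder continuous with a known exponent $\nu$. Then the steps are eventually multiples of the (rank-truncated) Newton step, and the R-order is at least an explicit number $p(n,\nu)>2$. The Hölder condition cannot be weakened to continuity. The excess over two is very small, and the step lengths come from auxiliary polynomial problems, so the result concerns evaluations rather than arithmetic cost.

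**Key words:** *nonlinear equations, fractional model, trust region, step length, order of convergence, Borsuk–Ulam theorem*

**Mathematics Subject Classification:** *65H10*

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a smooth mapping with Jacobian $J$. The problem studied here is

$$F(x)=0. \tag{1.1}$$

Write $F_k=F(x_k)$ and $J_k=J(x_k)$. Newton's method takes the zero of $F_k+J_kd$ as its step. A trust region method globalizes it by minimizing the norm of this model on a ball $\|d\|\le\Delta_k$ and testing the step on $f=\frac12\|F\|^2$.

Zeng and Ni [16] replaced the linear model by the fractional model

$$M_k(d)=F_k+\frac{J_kd}{1-a_k^Td}, \tag{1.2}$$

whose level vector $a_k$ carries information from earlier iterations. For $F\in C^2$ with a bounded level set, they obtained $\liminf\|J_k^TF_k\|=0$. Their Theorem 3.9 gives quadratic convergence when the iterates converge to a zero with nonsingular Jacobian, $J$ is Lipschitz, and $\|a_k\|\le\|d_k\|/\Delta_k^2$.

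For the linear model, nonsingularity has been relaxed to a local error bound, with superlinear or quadratic convergence [4, 6, 17]. Sharp bounds for the global phase of Gauss–Newton methods are given in [15]. Higher orders are known when the evaluations are changed. The trust region method of [5] uses a second function value. The King–Werner method [9, 13] reaches order $1+\sqrt2$ by evaluating the Jacobian away from the iterate. Tensor methods [10] reuse old values, but they also leave the Newton direction.

For $n=1$, memory alone raises Newton's order [11]. For $n\ge2$, Woźniakowski [14] showed that memory does not raise the worst-case order of a single stationary step. The model (1.2) faces a further obstacle. Its zero is a multiple of the Newton step, so $a_k$ cannot affect the $n-1$ components of the next error that are orthogonal to that step.

Our aim is to show that these obstacles disappear when several step lengths are chosen together. We keep the model (1.2) and give a new rule for $a_k$. Assume that the level set is bounded and that some accumulation point is a zero at which a local error bound holds and $F''$ is $\nu$-Hölder. We prove that the whole sequence converges with R-order at least

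$$p=(2^{\ell}+\mu)^{1/\ell}>2,\qquad \ell=n(n+1),\qquad \mu=\frac{\nu}{(n+2)2^{\ell/2}}. \tag{1.3}$$

Thus the order in [16, Theorem 3.9] is raised, and its hypotheses of convergence, nonsingularity and small level vectors are removed. No nondegeneracy of $F''$ and no independence of the steps is assumed. We know of no published order above two for general systems with $n\ge2$ that is obtained from Newton directions and step lengths alone.

The price is the Hölder condition, and some such condition is necessary (Example 2). The gain appears over groups of steps; single steps are only shown to be Q-superlinear. The number $p$ is smaller than the King–Werner order, which requires different evaluation points and directions.

The main tool is a lemma of Borsuk–Ulam type: for every quadratic error term and every initial direction, at most $n$ relaxed steps cancel the leading error. Its proof uses the parity argument familiar from proofs of Borsuk's theorem [2]. The error term is estimated from Jacobian differences, as in higher-order secant updates [12]. The alternation between learning and using a model is borrowed from Kearns and Singh [8], and the determinant count is standard in sequential regression [1].

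Section 2 describes the method and proves the cancellation property. Section 3 contains the convergence theory, including a proof that $n$ steps are in general needed for any gain. Section 4 gives two examples.

## 2 The Trust Region Method and its Cancellation Property

Norms are Euclidean norms and the induced operator norms. We use (1.2) on the ball of radius

$$\hat\Delta_k=\min\{\Delta_k,\ 1/(2\|a_k\|)\},$$

where $1/0=\infty$. On this ball the denominator lies in $[\frac12,\frac32]$. If $\|w\|\le\frac23\hat\Delta_k$, then $d=w/(1+a_k^Tw)$ satisfies

$$\|d\|\le\tfrac32\|w\|\le\hat\Delta_k,\qquad M_k(d)=F_k+J_kw. \tag{2.1}$$

Set to zero the singular values of $J_k$ that do not exceed $\|F_k\|^{1/2}$, and let $P_k$ be the Moore–Penrose inverse of the result. Put

$$h_k=P_kF_k,\qquad\text{so that}\quad\|h_k\|\le\|F_k\|^{1/2}. \tag{2.2}$$

Near a nonsingular zero nothing is truncated, and $-h_k$ is the Newton step.

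**Algorithm 2.1.**

**Step 0.** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\Delta_0\le\bar\Delta$, $\nu\in(0,1]$ and $x_0$. Let $k=0$.

**Step 1.** Stop if $g_k=J_k^TF_k=0$. Otherwise compute $h_k$.

**Step 2.** If

$$k\ge1,\qquad\|F_k\|\le\tfrac12\|F_{k-1}\|,\qquad 0<\|h_k\|\le\tfrac18, \tag{2.3}$$

obtain $s_k$ from Algorithm 2.2 and put

$$a_k=-\frac{s_k}{1-s_k}\,\frac{h_k}{\|h_k\|^2}. \tag{2.4}$$

Otherwise discard any round of Algorithm 2.2 in progress, and take any $a_k$ with $\|a_k\|\le1/(2\bar\Delta)$, for instance a scaled version of the vector in [16].

**Step 3.** If $\|F_k-J_kh_k\|\le\frac12\|F_k\|$ and $\|h_k\|\le\frac23\hat\Delta_k$, put

$$d_k=-h_k/(1-a_k^Th_k). \tag{2.5}$$

Otherwise let $d_k$ minimize $\|M_k(d)\|$ subject to $\|d\|\le\hat\Delta_k$.

**Step 4.** Let $\theta_k=Ared_k/Pred_k$, where

$$Ared_k=f(x_k)-f(x_k+d_k),\qquad Pred_k=f(x_k)-\tfrac12\|M_k(d_k)\|^2 .$$

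If $\theta_k<\eta_1$, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$. Otherwise put $x_{k+1}=x_k+d_k$, with $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\bar\Delta\}$ if $\theta_k\ge\eta_2$ and $\Delta_{k+1}=\Delta_k$ if not. Increase $k$ and return to Step 1.

**Remark.** When nothing is truncated, (2.5) is the zero of $M_k$ and so solves the subproblem of [16] exactly. With the level vector (2.4) it equals $-(1-s_k)h_k$.

It remains to choose $s_k$. We shall see that $h_{k+1}\approx s_kh_k+B[h_k]h_k$ for an unknown linear map $B:\mathbb R^n\to\mathbb R^{n\times n}$. The following is a rescaled form of this recursion.

A *plan* of length $m\le n$ is a list $\pi=(\alpha_i,\sigma_i)_{i=0}^{m-1}$ with entries in $[-1,1]$. For a linear map $T:\mathbb R^n\to\mathbb R^{n\times n}$ and $u\in\mathbb R^n$, define $y_i=y_i(T,u,\pi)$ by

$$y_0=u,\qquad y_{i+1}=\alpha_iT[y_i]y_i+\sigma_iy_i. \tag{2.6}$$

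If no $\alpha_i$ vanishes, an initial scale $\lambda_0>0$ determines scales $\lambda_i$ and relaxations $s^{(i)}$ by

$$\lambda_{i+1}=\lambda_i^2/\alpha_i,\qquad s^{(i)}=\lambda_i\sigma_i/\alpha_i. \tag{2.7}$$

Let $\mathbb T$ be the torus of plans of length $n$ with $\alpha_i^2+\sigma_i^2=1$ for all $i$. Put $q_m=2^{m(m-1)/2}$, so that $q_{m+1}=2^mq_m$.

**Algorithm 2.2.** The iterations are grouped into *rounds*, and each round is divided into *cycles*.

**Step 1.** If no round is in progress, or if $\|h_k\|$ exceeds the value $\rho$ of the current round, open a new round with

$$\rho=\|h_k\|,\qquad\delta=\rho^\nu,\qquad\beta=\delta^{1/(n+2)},\qquad\omega=\beta^{1/q_{n+1}}=\rho^\mu .$$

If a cycle of the current round is unfinished, return its next relaxation. Otherwise start a cycle by Steps 2–5.

**Step 2.** For the iterations $j<k$ of this round, put

$$v_j=\frac{d_j}{\|d_j\|},\qquad Y_j=\frac{P_{j+1}(J_{j+1}-J_j)}{2\|d_j\|}.$$

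Summing over these $j$, define

$$W=I+\delta^{-2}\sum_jv_jv_j^T,\qquad T[y]=\delta^{-2}\sum_j(v_j^TW^{-1}y)\,Y_j. \tag{2.8}$$

Put $|y|_W=(y^TW^{-1}y)^{1/2}$ and $u=h_k/\|h_k\|$. For plans of length $n$, put

$$U(\pi)=\max_{0\le i<n}|y_i(T,u,\pi)|_W .$$

**Step 3 (probing cycle).** If the round has had fewer than $n$ probing cycles and the maximum of $U$ on $[\frac12,1]^{2n}$ exceeds $\beta$, take a maximizer as the plan and go to Step 5.

**Step 4 (closing cycle).** Find $\pi\in\mathbb T$ with all $\sigma_i\ge0$ and $y_n(T,u,\pi)=0$. Let $m\in\{0,\dots,n\}$ be the largest integer such that at least $m$ of the numbers $|\alpha_i|$ are at least $\omega^{q_m}$. Take as the plan the $m$ pairs with the largest $|\alpha_i|$, in their original order. If $m=0$, take the single pair $(1,0)$. The round ends with this cycle.

**Step 5.** Apply (2.7) to the plan, with $\lambda_0=\|h_k\|$. The cycle has one iteration for each pair and uses $s_{k+i}=s^{(i)}$.

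**Remark.** A round has at most $\ell=n(n+1)$ iterations. Since $\rho\le\frac18$ and $\beta\ge\rho^{1/3}$, every plan used has $|\alpha_i|\ge\rho^{1/3}$. Hence, by induction,

$$|\lambda_i|\le\lambda_0\le\rho,\qquad|s^{(i)}|\le\rho^{2/3}\le\tfrac14. \tag{2.9}$$

Steps 3 and 4 are semialgebraic problems in $2n$ variables and need no new values of $F$ or $J$. We do not claim that they can be solved cheaply.

The next lemma shows that Step 4 of Algorithm 2.2 can always be carried out. Let $G_i:\mathbb T\to\mathbb T$ change the signs of $\alpha_i$ and $\sigma_i$ and, if $i<n-1$, also the sign of $\sigma_{i+1}$. Call $Z:\mathbb T\to\mathbb R^n$ *equivariant* if

$$Z\circ G_i=Z\quad(i<n-1),\qquad Z\circ G_{n-1}=-Z.$$

**Lemma 2.1.** *Every continuous equivariant map has a zero. In particular, for all $T$ and $u$ there is $\pi\in\mathbb T$ with all $\sigma_i\ge0$ and $y_n(T,u,\pi)=0$.*

*Proof.* The $G_i$ are commuting involutions. A nonempty product of distinct $G_i$ with least index $j$ acts antipodally on the $j$th circle. So the $G_i$ generate a group $G$ of order $2^n$ that acts freely.

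Equivariant maps are the sections of the rank $n$ vector bundle $(\mathbb T\times\mathbb R^n)/G$ over the closed $n$-manifold $\mathbb T/G$. Here $G_{n-1}$ acts on $\mathbb R^n$ by $-I$ and the other generators act trivially. By the homotopy invariance of intersection numbers modulo 2 [7, Chapter 2], all smooth sections with only nondegenerate zeros have the same number of zeros modulo 2.

Consider the map with components

$$Z^0_j=\alpha_j\sigma_{j+1}\cdots\sigma_{n-1},\qquad j=0,\dots,n-1 .$$

For $i<n-1$, $G_i$ changes the sign of either two factors of $Z_j^0$ or none, while $G_{n-1}$ changes the sign of exactly one. Thus $Z^0$ is equivariant. Reading its components from last to first shows that it vanishes exactly when all $\alpha_j=0$. These $2^n$ points form one orbit. In the local coordinates $\alpha_j$, the Jacobian there is diagonal with entries $\pm1$.

The common parity is therefore odd. A continuous section without zeros could be approximated by a smooth section without zeros, which is impossible.

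In (2.6), $G_i$ reverses $y_{i+1}$. Since $y\mapsto T[y]y$ is even, the reversal of $\sigma_{i+1}$ leaves $y_{i+2}$ unchanged when $i<n-1$. Hence $y_n$ is equivariant and has a zero. Applying $G_0,\dots,G_{n-1}$ in this order, each only if needed, makes all $\sigma_i$ nonnegative. □

## 3 Convergence Analysis

We first treat global convergence, under the hypotheses of [16].

**Assumption 3.1.** $F\in C^2$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

All iterates and trial points then lie in a compact convex set, on which $F$, $J$ and $F''$ are bounded. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

**Lemma 3.1.** *If $g_k\ne0$, then $Pred_k\ge\frac13\|g_k\|\min\{\hat\Delta_k,\|g_k\|/\|J_k\|^2\}$.*

*Proof.* For the step (2.5), relation (2.1) gives

$$Pred_k\ge\tfrac38\|F_k\|^2\ge\tfrac38\|g_k\|^2/\|J_k\|^2 .$$

Otherwise use (2.1) with $w=-tg_k/\|g_k\|$ and $t=\min\{\frac23\hat\Delta_k,\|g_k\|/\|J_k\|^2\}$. Then

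$$Pred_k\ge t\|g_k\|-\tfrac12t^2\|J_k\|^2\ge\tfrac12t\|g_k\|.\qquad\square$$

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2.1 either stops with $g_k=0$ or satisfies $\lim_{k\to\infty}g_k=0$.*

*Proof.* This is clear if $F_k\to0$. Otherwise, since $\|F_k\|$ is nonincreasing, (2.3) holds only finitely often. For large $k$ we then have $\|a_k\|\le1/(2\bar\Delta)$ and $\hat\Delta_k=\Delta_k$. At every iteration,

$$\|F(x_k+d_k)-M_k(d_k)\|\le C(1+\|a_k\|)\|d_k\|^2, \tag{3.1}$$

so $|Ared_k-Pred_k|\le C\Delta_k^2$ for large $k$.

Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. By Lemma 3.1, $\theta_k\ge\eta_2$ whenever $\Delta_k$ is below a fixed positive number. Thus $\inf\Delta_k>0$, and infinitely many steps are accepted. Each late accepted step lowers $f$ by at least a fixed amount, a contradiction. Hence $\liminf\|g_k\|=0$.

Suppose next that $\|g_k\|\ge2\varepsilon$ for infinitely many $k$. For such a $k$, let $l>k$ be the first index with $\|g_l\|<\varepsilon$. For large $k$, each accepted step $j\in[k,l)$ satisfies

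$$f(x_j)-f(x_{j+1})\ge c\varepsilon\min\{\Delta_j,\varepsilon\}.$$

The left side tends to zero, so the minimum eventually equals $\Delta_j$. Summing gives $\|x_l-x_k\|\le(f(x_k)-f(x_l))/(c\varepsilon)\to0$. This contradicts the uniform continuity of $J^TF$ on $\Omega$. □

For the rate we need the following conditions at a point $x^*$.

**Assumption 3.2.** $F(x^*)=0$, and there are $\kappa,L>0$ such that for all $x$ near $x^*$:

(1) $\operatorname{dist}(x,F^{-1}(0))\le\kappa\|F(x)\|$;

(2) $\|F''(x)-F''(x^*)\|\le L\|x-x^*\|^\nu$.

**Remark.** If $J$ is nonsingular at an accumulation point $x^*$, then $F(x^*)=0$ by Theorem 3.2, and (1) holds automatically. Condition (1) also allows nonisolated zeros.

Let $r=\operatorname{rank}J(x^*)$. For $x$ near $x^*$, let $P(x)$ be the Moore–Penrose inverse of the best rank $r$ approximation of $J(x)$. Define

$$h(x)=P(x)F(x),\qquad B[v]w=\tfrac12P(x^*)F''(x^*)[v,w].$$

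**Lemma 3.3.** *Let $F\in C^2$ satisfy Assumption 3.2. The following hold for $x$ near $x^*$, with $h=h(x)$.*

(a) *If $F(x)\neq0$, exactly $r$ singular values of $J(x)$ exceed $\|F(x)\|^{1/2}$.*

(b) *$\|F(x)-J(x)h\|\le C\|F(x)\|^2$ and $c\|F(x)\|\le\|h\|\le C\|F(x)\|$.*

(c) *For $|s|\le\frac12$ and $x^+=x-(1-s)h$,*

$$\|h(x^+)-sh-B[h]h\|\le C\|h\|^2\big(|s|+\|x-x^*\|^\nu\big). \tag{3.2}$$

*Proof.* Let $\bar x$ be a zero nearest to $x$, and let $\Pi$ be the orthogonal projector onto the range of $J(x^*)$. We have

$$F(x)=J(x^*)(x-\bar x)+O(\|x-x^*\|\,\|x-\bar x\|).$$

The error bound gives $\|(I-\Pi)F(x)\|\le\frac12\|F(x)\|$ near $x^*$, and so $\|F(x)\|\le2\|\Pi F(x)\|$. If $r=0$, then $F$ vanishes near $x^*$ and there is nothing to prove.

Apply the last inequality at $\bar x+tv$ and let $t\to0$. This gives $\|J(\bar x)v\|\le2\|\Pi J(\bar x)v\|$ for all $v$, so $\operatorname{rank}J(\bar x)\le r$. The last $n-r$ singular values of $J(x)$ are therefore at most $C\|x-\bar x\|\le C\|F(x)\|$. The first $r$ are bounded away from zero. This proves (a).

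Because of this gap, the spectral projector $S$ of $J^TJ$ for its $r$ largest eigenvalues depends smoothly on $J$. Hence $P=(SJ^TJ+I-S)^{-1}SJ^T$ is a Lipschitz function of $x$. Multiply

$$F(x)=J(x)(x-\bar x)+O(\|F(x)\|^2)$$

by $I-JP$ and use $\|(I-JP)J\|\le C\|F(x)\|$. This gives the first bound in (b). The other two follow from it and from the boundedness of $P$ and $J$.

Finally, Taylor's formula gives

$$F(x^+)=sF(x)+(1-s)\big(F(x)-J(x)h\big)+\tfrac12(1-s)^2F''(x^*)[h,h]+O(\|h\|^2\|x-x^*\|^\nu).$$

Multiply by $P(x^+)=P(x)+O(\|h\|)=P(x^*)+O(\|x-x^*\|)$. The first term becomes $sh+O(|s|\|h\|^2)$. The second becomes $O(\|h\|^3)$, since $P(F-Jh)=0$ at $x$. The third becomes $B[h]h+O(\|h\|^2(|s|+\|x-x^*\|))$. As $\|h\|\le C\|x-x^*\|$, this proves (c). □

**Lemma 3.4.** *Let Assumption 3.1 hold, and let Algorithm 2.1 generate an infinite sequence with an accumulation point $x^*$ satisfying Assumption 3.2. Then $x_k\to x^*$ Q-superlinearly. For all large $k$, condition (2.3) holds, no round is interrupted, and*

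$$x_{k+1}=x_k-(1-s_k)h(x_k),\qquad c\|h_k\|\le\|x_k-x^*\|\le C\|h_k\|, \tag{3.3}$$

*where $s_k\to0$.*

*Proof.* By monotonicity $F_k\to0$, so $h_k\to0$ by (2.2). Rounds have bounded length, so (2.9) shows that the relaxations tend to zero. In both cases of Step 2 of Algorithm 2.1 we obtain

$$(1+\|a_k\|)\|h_k\|\to0. \tag{3.4}$$

Fix a ball $D$ about $x^*$ on which Lemma 3.3 holds, and consider large $k$ with $x_k\in D$. Then $P_k=P(x_k)$, $h_k=h(x_k)$ and $\|F_k-J_kh_k\|\le\frac12\|F_k\|$. Consequently $g_k^Th_k\ge\frac12\|F_k\|^2$, which gives $\|g_k\|\ge c\|F_k\|$.

Either (2.5) is used or $\hat\Delta_k<\frac32\|h_k\|$. In both cases $\|d_k\|\le\frac32\|h_k\|\le C\|F_k\|$. Lemma 3.1, (3.1) and (3.4) now give

$$Pred_k\ge c\|F_k\|\|d_k\|,\qquad|Ared_k-Pred_k|=o(\|F_k\|\|d_k\|).$$

Thus $\theta_k\ge\eta_2$, and

$$\|F_k\|-\|F_{k+1}\|\ge Ared_k/\|F_k\|\ge c\|x_{k+1}-x_k\|.$$

Choose a large $k$ for which $\|x_k-x^*\|+\|F_k\|/c$ is less than the radius of $D$. Summing the last inequality shows by induction that all later iterates stay in $D$ and form a path of finite length. Their limit must be $x^*$, and $\|x_j-x^*\|\le\|F_j\|/c$ for $j\ge k$. With Lemma 3.3(b), this gives the inequalities in (3.3).

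The radii $\Delta_k$ are eventually nondecreasing. By (3.4), the step (2.5) is therefore eventually always used. By (2.1), (3.1), (3.4) and Lemma 3.3(b), $\|F_{k+1}\|=o(\|F_k\|)$. So the convergence is Q-superlinear, and for large $k$ condition (2.3) holds and $\|h_k\|$ decreases. The remaining claims follow. □

The next lemma relates the nonlinear iteration to the recursion (2.6).

**Lemma 3.5.** *Let $F\in C^2$ satisfy Assumption 3.2. Let $x^0$ be near $x^*$, with $\lambda_0=\|h(x^0)\|>0$ and $u=h(x^0)/\lambda_0$. Let $\pi$ be a plan of length $m\le n$ with nonzero $\alpha_i$, for which (2.7) gives $|\lambda_i|\le\lambda_0$ and $|s^{(i)}|\le\frac12$. Put*

$$x^{i+1}=x^i-(1-s^{(i)})h(x^i),\qquad z_i=h(x^i)/\lambda_i .$$

*Then, with the neighborhood and $C$ independent of $\pi$,*

$$\|z_i\|\le C,\qquad\|z_i-y_i(B,u,\pi)\|\le C\|x^0-x^*\|^\nu\qquad(0\le i\le m).$$

*Proof.* We use induction, starting from $z_0=u$. If $z_0,\dots,z_i$ are bounded, the corresponding steps have length at most $C\lambda_0$. So $x^0,\dots,x^{i+1}$ lie within $C\|x^0-x^*\|$ of $x^*$.

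Multiply (3.2) at $x^i$ by $|\alpha_i|/\lambda_i^2$ and use $\alpha_is^{(i)}=\lambda_i\sigma_i$. This gives

$$\|z_{i+1}-\alpha_iB[z_i]z_i-\sigma_iz_i\|\le C\big(|\lambda_i|+\|x^0-x^*\|^\nu\big)\le C\|x^0-x^*\|^\nu .$$

The maps $y\mapsto\alpha_iB[y]y+\sigma_iy$ are uniformly bounded and uniformly Lipschitz on bounded sets. There are at most $n$ steps, so both bounds follow. □

In Lemmas 3.6 and 3.7 the hypotheses of Lemma 3.4 are in force, and we consider a sufficiently late round. In particular, $\rho$ is as small as we wish. For a cycle starting at iteration $k$, Lemma 3.5 applies by (2.9) and (3.3), and gives

$$h_{k+i}=\lambda_iz_i,\qquad\|z_i\|\le C,\qquad\|z_i-y_i(B,u,\pi)\|\le C\delta. \tag{3.5}$$

**Lemma 3.6.** *At the start of each cycle,*

$$\|(T-B)[y]\|\le C|y|_W\le C\|y\|\qquad(y\in\mathbb R^n). \tag{3.6}$$

*For any plan of length $m\le n$, the vectors $y_i=y_i(T,u,\pi)$ and $y_i^*=y_i(B,u,\pi)$ are uniformly bounded, and*

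$$\max_{i\le m}\|y_i-y_i^*\|\le C\min\Big\{\max_{i<m}|y_i|_W,\ \max_{i<m}|y_i^*|_W\Big\}. \tag{3.7}$$

*Proof.* All iterates of the round are within $C\rho$ of $x^*$. Assumption 3.2(2) and the Lipschitz continuity of $P$ give $\|Y_j-B[v_j]\|\le C\delta$. With $w=W^{-1}y$, (2.8) yields

$$(T-B)[y]=-B[w]+\delta^{-2}\sum_j(v_j^Tw)(Y_j-B[v_j]).$$

The sum has at most $n^2$ terms. By the Cauchy–Schwarz inequality,

$$\|(T-B)[y]\|\le C\Big(\|w\|+\delta^{-1}\sum_j|v_j^Tw|\Big)\le C(w^TWw)^{1/2}=C|y|_W .$$

Since $W\succeq I$, (3.6) follows. In particular $T$ is uniformly bounded, and hence so are $y_i$ and $y_i^*$.

Up to an error $O(\|y_i-y_i^*\|)$, the difference $T[y_i]y_i-B[y_i^*]y_i^*$ equals each of $(T-B)[y_i]y_i$ and $(T-B)[y_i^*]y_i^*$. Therefore

$$\|y_{i+1}-y_{i+1}^*\|\le C\|y_i-y_i^*\|+C\min\{|y_i|_W,|y_i^*|_W\},$$

and (3.7) follows from $y_0=y_0^*$. □

**Lemma 3.7.** *At the start of the closing cycle, $U\le C\beta$ on all of $[-1,1]^{2n}$.*

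*Proof.* Consider a probing cycle that starts at iteration $k$ with plan $\pi$. By (3.3), $z_i$ is parallel to $v_{k+i}$. Hence (3.7) and (3.5) give

$$\beta<U(\pi)\le C\max_{i<n}|y_i^*|_W\le C\max_{i<n}|v_{k+i}|_W+C\delta .$$

As $\delta=\beta^{n+2}$, one of these directions $v$ has $|v|_W\ge c\beta$. The matrix $W^+$ of the next cycle thus satisfies

$$\det W^+\ge\det(W+\delta^{-2}vv^T)=(1+\delta^{-2}|v|_W^2)\det W\ge c\beta^2\delta^{-2}\det W .$$

If $n$ probing cycles have taken place, then $\det W\ge c\beta^{2n}\delta^{-2n}$. Every eigenvalue of $W$ is at most $C\delta^{-2}$, so the smallest is at least $c\beta^{2n}\delta^{-2}=c\beta^{-4}$. In this case $U\le C\beta^2\le\beta$ on $[\frac12,1]^{2n}$. If fewer have taken place, then $U\le\beta$ on that box by the test in Step 3 of Algorithm 2.2.

Each map $\pi\mapsto W^{-1/2}y_i(T,u,\pi)$ is a vector polynomial of degree at most $2^n$ in $2n$ variables. On the finite-dimensional space of such polynomials, the maximum norms over $[\frac12,1]^{2n}$ and $[-1,1]^{2n}$ are equivalent, with constants depending only on $n$. This proves the lemma. □

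We can now prove the main result.

**Theorem 3.8.** *Let Assumption 3.1 hold, and let Algorithm 2.1 generate an infinite sequence with an accumulation point $x^*$ that satisfies Assumption 3.2 with the exponent $\nu$ of Step 0. Let $\ell$, $\mu$ and $p>2$ be given by (1.3).*

*Then $x_k\to x^*$ Q-superlinearly, and eventually $x_{k+1}=x_k-(1-s_k)h_k$ with $s_k\to0$. Every sufficiently late round, starting at iteration $k$ and having $N\le\ell$ iterations, satisfies*

$$\|x_{k+N}-x^*\|\le C\|x_k-x^*\|^{2^N+\mu}. \tag{3.8}$$

*Consequently $\|x_k-x^*\|\le\exp(-c\,p^k)$ for all large $k$, and the R-order is at least $p$.*

*Proof.* The first assertions are Lemma 3.4. In a probing cycle starting at iteration $j$, all $\alpha_i\ge\frac12$. So (2.7) and (3.5) give

$$\|h_{j+n}\|\le C\|h_j\|^{2^n}. \tag{3.9}$$

Now let the closing cycle start at iteration $j$. Let $\pi\in\mathbb T$ be the zero found in Step 4 of Algorithm 2.2, and let $\tilde\pi$ consist of the $m$ retained pairs. The retained pairs have $|\alpha_i|\ge\omega^{q_m}$. By the maximality of $m$, the omitted pairs have $|\alpha_i|<\omega^{q_{m+1}}$.

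Since $\sigma_i\ge0$, an omitted pair is within $2|\alpha_i|$ of $(0,1)$, and the pair $(0,1)$ acts as the identity in (2.6). Since $T$ is uniformly bounded, $y_n$ is uniformly Lipschitz in the plan. Replacing the omitted pairs by $(0,1)$ therefore shows that

$$\|y_m(T,u,\tilde\pi)\|\le C\omega^{q_{m+1}}. \tag{3.10}$$

For $m=0$ this would say $1\le C\omega$. Hence $m\ge1$ in late rounds, and $\tilde\pi$ is the plan that is executed.

Extend $\tilde\pi$ arbitrarily to length $n$. Lemma 3.7 then gives $|y_i(T,u,\tilde\pi)|_W\le C\beta$ for $i<m$. Combining (3.5), (3.7) and (3.10), and using $\delta\le\beta=\omega^{q_{n+1}}$, we obtain

$$\|z_m\|\le C(\omega^{q_{m+1}}+\beta+\delta)\le C\omega^{q_{m+1}}.$$

By (2.7), $|\lambda_m|\le\|h_j\|^{2^m}\omega^{-(2^m-1)q_m}$. As $q_{m+1}=2^mq_m$ and $q_m\ge1$,

$$\|h_{j+m}\|\le C\|h_j\|^{2^m}\omega^{q_m}\le C\|h_j\|^{2^m}\rho^\mu. \tag{3.11}$$

Apply (3.9) to the at most $n$ probing cycles and (3.11) to the closing cycle. This gives $\|h_{k+N}\|\le C\rho^{2^N+\mu}$, and (3.8) follows from (3.3).

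Finally, $p^N-2^N$ increases with $N$ and equals $\mu$ at $N=\ell$. So $2^N+\mu\ge p^N\ge2$ for $1\le N\le\ell$. Put $L_k=-\log\|x_k-x^*\|$. For some $C_0\ge0$, (3.8) gives $L_{k+N}\ge p^NL_k-C_0$, and hence

$$L_{k+N}-C_0\ge p^N(L_k-C_0).$$

Starting from a late round with $L_k>C_0$, we get $L_k\ge cp^k$ at the beginning of every later round. The sequence $L_k$ is eventually increasing and rounds have length at most $\ell$. So the same bound, with a smaller $c$, holds for all large $k$. □

The rule plans $n$ steps ahead. The last theorem shows that no shorter horizon gives a gain in general. Define

$$E=\{u\in\mathbb R^n:\ y_{n-1}(B,u,\pi)=0\ \text{for some }\pi\in\mathbb T\}.$$

**Theorem 3.9.** *Let $F\in C^2$ satisfy Assumption 3.2 with $J(x^*)$ nonsingular, and let $u\notin E$ be a unit vector. Consider*

$$x^0=x^*+\varepsilon u,\qquad x^{i+1}=x^i-(1-s^{(i)})J(x^i)^{-1}F(x^i).$$

*For all small $\varepsilon>0$ the following hold, with constants depending on $u$.*

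(a) *Every choice of $s^{(i)}\in[-\frac12,\frac12]$ gives $\|x^m-x^*\|\ge c\varepsilon^{2^m}$ for $m<n$.*

(b) *Some choice with $|s^{(i)}|\le C\varepsilon^{2^i}$ gives $x^n=x^*$.*

*If $F''(x^*)[w,w]\ne0$ for all nonzero $w\in\mathbb C^n$, then almost every unit vector lies outside $E$.*

*Proof.* Write $y_i(\pi)=y_i(B,u,\pi)$. We have $h(x^0)=\varepsilon u+O(\varepsilon^2)$. So whenever Lemma 3.5 applies, it gives $z_i=y_i(\pi)+O(\varepsilon^\nu)$. A zero persists in (2.6), so $u\notin E$ and compactness give $\|y_m\|\ge c$ on $\mathbb T$ for $m<n$.

(a) Given the $s^{(i)}$, define $(\alpha_i,\sigma_i)$ successively as the unit vector in the direction of $(\lambda_i,s^{(i)})$. Then (2.7) holds with

$$\lambda_{i+1}=\lambda_i\big(\lambda_i^2+(s^{(i)})^2\big)^{1/2}\in[\lambda_i^2,\lambda_i].$$

Lemma 3.5 gives $\|h(x^m)\|\ge c\lambda_m\ge c\varepsilon^{2^m}$, which proves (a).

(b) Put $A(\pi)=\min_i|\alpha_i|$, and suppose that $A(\pi)=0$. The maps $G_i$ preserve $A$ and $\|y_n\|$, so we may assume all $\sigma_i\ge0$. One pair is then $(0,1)$ and can be deleted, which shows $y_n(\pi)\neq0$. By compactness there is $b\in(0,\frac12)$ such that $\|y_n\|\ge b$ wherever $A\le2b$.

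On the set $A\ge b$ we have $|\lambda_i|,|s^{(i)}|\le C\varepsilon^{2^i}$, and Lemma 3.5 applies for small $\varepsilon$. In (2.7), $G_i$ reverses $\lambda_{i+1}$ and leaves all other scales and all relaxations unchanged. Hence $z_n$ is continuous and equivariant on this set.

Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,b]$ and $1$ on $[2b,1]$. By Lemma 2.1, the map $y_n+\chi(A)(z_n-y_n)$ has a zero. At this zero $\|y_n\|\le C\varepsilon^\nu<b$, so $A>2b$ and $z_n=0$. Thus $F(x^n)=0$, and $x^n=x^*$ because $x^*$ is an isolated zero.

For the last assertion, the hypothesis gives $\|B[w]w\|\ge c\|w\|^2$ on $\mathbb C^n$. Each map $w\mapsto\alpha B[w]w+\sigma w$ with $\alpha^2+\sigma^2=1$ is then proper. Its fibers are compact complex algebraic sets, and hence finite. So for each choice of the first $n-1$ pairs, only finitely many $u$ satisfy $y_{n-1}=0$.

A semialgebraic set with finite fibers over an $(n-1)$-dimensional base has dimension at most $n-1$, and projections do not raise dimension [3]. Hence $\dim E\le n-1$. Also $E$ is a cone, because a positive scaling of $u$ can be absorbed by rescaling and renormalizing the pairs one after another. So $E$ meets the unit sphere in a null set. □

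**Remark.** Part (a) covers all step lengths in $[\frac12,\frac32]$, which are those that the zero of (1.2) can have in the ball of radius $\hat\Delta_k$. Part (b) is an existence statement whose step lengths depend on $F$. The step lengths in Theorem 3.8 are computed from past evaluations only.

## 4 Examples

We report no numerical experiments. The following two examples can be checked by hand.

**Example 1.** Let $F$ have the components $\xi_i+\xi_i^2$, where $x=(\xi_1,\dots,\xi_n)$, and let $x^*=0$. Then $B[w]w=(w_1^2,\dots,w_n^2)$, so the last hypothesis of Theorem 3.9 holds in every dimension.

The step length $(1+2\xi_i)/(1+\xi_i)$ annihilates the $i$th coordinate, which then stays zero. So $n$ steps reach the solution. Theorem 3.9 shows that this behavior does not depend on the equations being decoupled.

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$F(z)=ze^{\mathrm i\varphi(|z|)},\qquad\varphi(R)=\int_0^R\frac{dt}{\log(e+1/t)}.$$

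Both $\varphi'(R)$ and $R\varphi''(R)$ tend to zero as $R\to0$. Hence $F\in C^2$, with $J(0)=I$ and $F''(0)=0$. Also $|F(z)|=|z|$, so Assumption 3.1 holds.

With $R=|z|$, direct differentiation gives $J(z)^{-1}F(z)=z(1-\mathrm iR\varphi'(R))$. For $0<R\le1$ and every real step length $t$,

$$|z-tJ(z)^{-1}F(z)|=R\,|1-t+\mathrm itR\varphi'(R)|\ge\frac{R^2\varphi'(R)}{\sqrt{1+R^2\varphi'(R)^2}}\ge\frac{R^2}{2\log(e+1/R)}.$$

Along any sequence of such steps that starts away from $0$ and tends to $0$, the numbers $L_k=-\log|z_k|$ satisfy $L_{k+1}\le(2+o(1))L_k$. No choice of step lengths therefore has R-order above two. So under the smoothness assumed in [16], order two is the best that steps along Newton directions can guarantee, and Assumption 3.2(2) cannot be dropped from Theorem 3.8.
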